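\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Which update rules converge with linear function approximation?]{Which update rules converge with linear function approximation? The random horizon case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
SARSA with linear function approximation is known to converge for random horizon Markov decision problems (MDPs) if the behaviour policy has a small enough Lipschitz constant. We ask whether any other update can do without such a restriction. We consider all rules that change a single weight vector at the end of each trajectory, using the actions, rewards and estimated action-values along it. Suppose that such a rule has the correct fixed point in the tabular case. Under mild conditions, which allow discontinuous policies, we show that either the rule fails to converge on some MDP with three linear features, or its mean update is the gradient of a Monte Carlo objective from an explicit family. For the optimal action-value function, and for the fixed points of $\varepsilon$-greedy and Boltzmann SARSA, the second alternative is impossible, so every rule fails. For entropy-regularised action-values it is possible. In that case we give a rule that converges with probability one for all features and all Lipschitz constants, and that finds the optimal regularised action-values in linear MDPs.
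\end{abstract}

\maketitle

\section{Introduction}
A reinforcement learning agent has to find a policy with high expected total reward from observed states, actions and rewards. Many algorithms do this by estimating an action-value function and favouring the actions with large estimates. The best known are SARSA and Q-learning, and both converge when a separate estimate is kept for every state-action pair \cite{singh,watkins}.

With function approximation the picture is much less favourable. Baird \cite{baird} showed that off-policy learning with linear features can diverge. Tsitsiklis \& Van Roy \cite{tvr} proved that on-policy evaluation of a fixed policy converges with linear features, and gave a nonlinear approximator for which it diverges. For SARSA, where the policy changes with the weights, Gordon \cite{gordon} obtained convergence to a bounded region. Perkins \& Precup \cite{perkins} and Melo et al.\ \cite{melo} obtained convergence to a point in discounted Markov decision problems (MDPs), provided that the policy is a Lipschitz function of the weights with a small constant. Palmborg \cite{palmborg} proved the same for random horizon MDPs, with one update per trajectory. As pointed out there, the condition excludes nearly greedy policies, which are the ones needed for good performance. For large Lipschitz constants, Zhang et al.\ \cite{zhang} bounded the region reached by a projected version of SARSA, and Gopalan \& Thoppe \cite{gopalan} described the limits under $\varepsilon$-greedy exploration. Further failures have recently been exhibited for Q-learning \cite{mehta}, for Q-learning with aggregation \cite{coarse}, and for Monte Carlo control \cite{oliviers}.

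Each of these counterexamples concerns a particular algorithm. They leave open the possibility that a better choice of traces, importance weights, clipping or exploration would always converge. The known remedies have a price. Greedy-GQ \cite{maei} keeps a second weight vector. Residual gradient methods \cite{baird,bairdmoore} need two independent successors of a state, and otherwise have the wrong fixed point even in the tabular case. The closest results on why this is so are those of Barnard \cite{barnard}, that the temporal difference (TD) update is not a gradient, and of Sutton \& Barto \cite[Sec.~11.6]{sb}, that the Bellman error cannot be learned from the observed data. These rule out one update and one objective. We know of no earlier result that covers all updates.

In this paper we keep the setting of \cite{palmborg} and let the update be an essentially arbitrary function of the actions, rewards and estimated action-values along the trajectory. Our main result, Theorem \ref{thm:main}, identifies the only possible form of a rule that has the correct tabular fixed point and converges for all linear features. Such a rule does not bootstrap, weights the states in a way that does not depend on the current policy, and contains a specific policy gradient term. If the tabular fixed point is to be the optimal action-value function, or that of $\varepsilon$-greedy or Boltzmann SARSA, there is no such rule. Theorem \ref{thm:positive} is a converse. For regularised action-values, a rule of the required form converges with probability one, however large the Lipschitz constant.

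Some of our tools come from elsewhere. The description of consistent updates and losses is a sequential version of arguments from forecast evaluation, due to Savage \cite{savage} and Osband (see \cite{fissler}). The objective in Theorem \ref{thm:positive} resembles the losses that elicit an optimal decision together with its value \cite{fissler,frongillo}. Its gradient combines regression with the estimator of Williams \cite{williams}, and related combinations appear in \cite{bairdmoore,schulman}. Extracting polynomials from a nonlinearity by smoothing and rescaling is a device from Leshno et al.\ \cite{leshno}.

Section \ref{sec:MDP} introduces the decision problem and the action-values to be learned, and Section \ref{sec:rules} the update rules. The assumptions, theorems and proofs are in Section \ref{sec:conv}, and Section \ref{sec:disc} discusses their scope.

\section{Markov decision problem}\label{sec:MDP}
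Throughout, the action set $\mathcal A$ is fixed and has $m\geq2$ elements. A random horizon MDP $M$ has a finite set $\mathcal S$ of non-terminal states, finitely many terminal states, an initial distribution $\mu$ on $\mathcal S$, transition probabilities $p(s'\mid s,a)$ and real rewards $r(s,a,s')$. We write $r(s,a)$ for the expected reward, and $T$ for the time at which a terminal state is reached. A policy is proper if $T<\infty$ almost surely from every state. For a policy $\pi$, let $P_\pi$ be the matrix with entries $p(s'\mid s,a)\pi(a'\mid s')$, $s,s'\in\mathcal S$. For $q\in\R^{\mathcal S\times\mathcal A}$ we call $q_s=q(s,\cdot)\in\R^m$ the block of $q$ at $s$. Norms are Euclidean unless otherwise stated, and $\one$ is the vector of ones.

The action-values to be learned are specified by a \emph{backup} $V:\R^m\to\R$. They solve $Bq=0$, where
\[
(Bq)(s,a)=r(s,a)+\sum_{s'\in\mathcal S}p(s'\mid s,a)V(q_{s'})-q(s,a).
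\]
The main examples, for $0\leq\varepsilon<1/m$ and $\tau>0$, are
\begin{align}
V(z)&=\varepsilon\sum_az(a)+(1-m\varepsilon)\max_az(a),\label{eq:greedy}\\
V(z)&=\sum_az(a)e^{z(a)/\tau}\Big/\sum_ae^{z(a)/\tau},\label{eq:boltz}\\
V(z)&=\varepsilon\sum_az(a)+(1-m\varepsilon)\tau\log\Big(\frac1m\sum_ae^{z(a)/\tau}\Big).\label{eq:soft}
\end{align}
The backup \eqref{eq:greedy} gives the optimal action-value function if $\varepsilon=0$, and the tabular fixed point of $\varepsilon$-greedy SARSA otherwise. The backup \eqref{eq:boltz} belongs to SARSA with Boltzmann exploration, and \eqref{eq:soft} gives entropy-regularised action-values \cite{asadi,geist}.

Suppose that $V$ is differentiable and that $\nabla V(z)$ is always a probability vector. We then define
\begin{equation}\label{eq:piR}
\pi_z=\nabla V(z),\qquad R(z)=\ip{z}{\nabla V(z)}-V(z),
\end{equation}
and write $\pi_q$ for the policy that uses $\pi_{q_s}$ in state $s$. For \eqref{eq:soft} this is the $\varepsilon$-soft softmax policy with temperature $\tau$, and $0\leq R\leq\tau\log m$. If $\pi_q$ is proper, let $Q^q$ be its action-value function when the penalty $R(q_s)$ is paid in every non-terminal state $s$ after the first:
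\begin{equation}\label{eq:Q}
Q^q(s,a)=r(s,a)+\sum_{s'\in\mathcal S}p(s'\mid s,a)\big(\ip{\pi_{q_{s'}}}{Q^q_{s'}}-R(q_{s'})\big).
\end{equation}
Equivalently,
\begin{equation}\label{eq:newton}
(I-P_{\pi_q})(Q^q-q)=Bq.
\end{equation}

A \emph{record} of length $k\geq0$ is a sequence $\kappa=(a_0,r_0,\ldots,a_{k-1},r_{k-1})$ of actions and real numbers. We call $M$ a \emph{tree} if for every $s\in\mathcal S$ there is exactly one path $s_0,a_0,\ldots,a_{k-1},s_k=s$ with
\[
w(s):=\mu(s_0)\prod_{j<k}p(s_{j+1}\mid s_j,a_j)>0.
\]
Several initial states are allowed. We write $\kappa(s)$ for the record of this path, and $\Pi_s$ for the matrix with $\Pi_sq=(q_{s_0},\ldots,q_{s_k})$. In a tree all policies are proper, and $Bq=0$ has exactly one solution, by backward induction.

\section{Update rules with linear function approximation}\label{sec:rules}
The action-values are approximated by $q=\Phi\theta$, where $\theta\in\R^d$ and $\Phi$ has rows $\phi(s,a)^\top$. Along a trajectory $X$, let $z_u=(\Phi\theta)_{S_u}$ be the vector of estimates at time $u$, and let $r_u$ be the reward. A \emph{rule} has two parts.
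\begin{enumerate}[(i)]
\item A behaviour: the probability $b_u(a)$ of choosing $a$ at time $u$, as a function of $z_0,\ldots,z_u$ and the record so far.
\item Signals $\psi_0,\ldots,\psi_{T-1}\in\R^m$, as functions of $z_0,\ldots,z_{T-1}$ and the complete record.
\end{enumerate}
Both are Borel functions. They may also depend on a random number, drawn independently for each trajectory. With $X_{t+1}$ generated using $\theta_t$, the weights are updated by
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1}),\qquad H(\theta,X)=\sum_{u=0}^{T-1}\sum_a\psi_u(a)\phi(S_u,a).
\end{equation}
The step sizes are always deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

SARSA as in \cite{palmborg}, with a policy computed from the estimated action-values, is the rule with $\psi_u(A_u)=r_u+z_{u+1}(A_{u+1})-z_u(A_u)$ and $\psi_u(a)=0$ for $a\neq A_u$. Here and below, terms evaluated at a terminal state are zero. Other examples are the end-of-trajectory versions of Expected SARSA and Q-learning, with any eligibility traces, importance weights or clipping, as well as Monte Carlo control, single-sample residual gradients, and policy gradient methods whose policy is a function of $z_u$.

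For a record $\kappa$ of length $T\geq1$, define the vector field
\[
\omega_\kappa(z_0,\ldots,z_{T-1})=\Big(\prod_{u<T}b_u(a_u)\Big)(\psi_0,\ldots,\psi_{T-1})\in\R^{mT},
\]
averaged over the random number if there is one. In a tree $M$ the mean update is $\bar H(\theta):=\E_\theta[H(\theta,X)]=\Phi^\top\Omega_M(\Phi\theta)$, where
\begin{equation}\label{eq:Omega}
\Omega_M(q)=\sum_{s,a}\ \sum_{s'\text{ terminal}}w(s)p(s'\mid s,a)\,\Pi_s^\top\omega_{(\kappa(s),a,r(s,a,s'))}(\Pi_sq).
\end{equation}
We call $\Omega_M$ the \emph{mean field} of $M$. It does not depend on the features.

The rule for which we prove convergence is Algorithm \ref{alg}. It uses
\[
f(y)=2y+y\arctan y-\tfrac12\log(1+y^2),\qquad f'(y)=2+\arctan y,\qquad f''(y)=\frac1{1+y^2}.
\]

\begin{algorithm}
\small
\caption{}\label{alg}
\begin{algorithmic}
\State Input: $\pi$ and $R$ from \eqref{eq:piR}, step sizes $(\alpha_t)$, any $\theta_0\in\R^d$
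\For{$t=0,1,2,\ldots$}
\State Draw $J$ from a fixed distribution with support $\{0,1,2,\ldots\}$
\State Generate a trajectory, with $A_u$ uniform for $u\leq J$ and $A_u\sim\pi_{z_u}$ for $u>J$
\State Set all signals to zero
\If{$J<T$}
\State $G_u=\sum_{k=u}^{T-1}r_k-\sum_{k=u+1}^{T-1}R(z_k)$ for $J\leq u<T$
\State $\psi_J(A_J)=f''(z_J(A_J))\,(G_J-z_J(A_J))$
\State $\psi_u=f'(z_J(A_J))\,\big(G_u\nabla_z\log\pi_z(A_u)-\nabla R(z)\big)\big|_{z=z_u}$ for $J<u<T$
\EndIf
\State Compute $\theta_{t+1}$ from \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of the update rules}\label{sec:conv}

\subsection{Preliminaries}
The first assumption concerns the backup, and the others concern the rule.

\begin{assumption}\label{A:V}
$V$ is Lipschitz continuous, is not affine, and satisfies $V(z+c\one)=V(z)+c$ for all $z$ and $c$.
\end{assumption}

\begin{assumption}\label{A:cons}
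The rule has the correct tabular fixed point: in every tree, $Bq=0$ implies $\Omega_M(q)=0$.
\end{assumption}

\begin{assumption}\label{A:reg}
For each record $\kappa$, the signals are bounded when the $z_u$ range over a bounded set, and $\omega_\kappa$ is continuous Lebesgue almost everywhere.
\end{assumption}

\begin{assumption}\label{A:growth}
For $c>0$, let $K_T(c)$ be the supremum of $\sum_{a_0,\ldots,a_{T-1}}\norm{\omega_\kappa(z_0,\ldots,z_{T-1})}$ over $\norm{z_u}\leq c$ and $|r_u|\leq c$, $u<T$. Then $\limsup_{T\to\infty}K_T(c)^{1/T}\leq1$.
\end{assumption}

For $x\in\R^m$, let $M_x$ be the MDP with one non-terminal state, in which action $a$ gives reward $x(a)$ and terminates.

\begin{assumption}\label{A:learn}
There is an $x\in\R^m$ at which $\omega_\kappa$ is continuous for all $\kappa$ of length one, and for which $g(\beta)=\ip{x}{\Omega_{M_x}(\beta x)}$ satisfies $c_0:=-g'(1)>0$.
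\end{assumption}

The symbols $x$, $g$ and $c_0$ keep this meaning below. Note that $x\neq0$, and that $g(1)=0$ by Assumption \ref{A:cons}.

\begin{rem}
Assumption \ref{A:V} holds for \eqref{eq:greedy}--\eqref{eq:soft}. An affine backup would correspond to the evaluation of a fixed policy. Assumption \ref{A:reg} allows greedy and $\varepsilon$-greedy behaviour. Assumption \ref{A:learn} excludes rules that learn nothing, such as $H=0$. It asks for a single one-step problem, with a single exact feature, in which the correct weight is stable. For SARSA, $g(\beta)=(1-\beta)\sum_ab_0(a)x(a)^2$.
\end{rem}

\begin{rem}\label{rem:growth}
Assumption \ref{A:growth} holds if the signals are bounded by a polynomial in $T$ on bounded sets of estimates and rewards. It is where the random horizon enters. The tail of $T$ may decay at an arbitrarily slow geometric rate, so an update that grows exponentially in $T$ need not have an expectation.

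The assumption cannot be dropped. Let $V$ have Lipschitz constant $C$, let the behaviour be uniform, and let the only non-zero signals be $\psi_u(A_u)=K^u(r_u+V(z_{u+1})-z_u(A_u))$, where $K=2mC^2$. Suppose that $T$ is bounded, and put $e=q-q'$ and $y_u=\E[e(S_u,A_u)^2;u<T]$. Then
\[
\ip{e}{\Omega_M(q)-\Omega_M(q')}\leq\sum_uK^u\big(-\tfrac12y_u+\tfrac12mC^2y_{u+1}\big)\leq-\tfrac14\sum_uK^uy_u.
\]
Hence $-\bar H$ is strongly monotone in every tree with linearly independent features, and the rule converges there by the stochastic approximation theorem restated in \cite[Sec.~4.3]{palmborg}.
\end{rem}

\subsection{Convergence theorems}
We write $C^{1,1}$ for the differentiable functions with locally Lipschitz gradient.

\begin{thm}\label{thm:main}
Under Assumptions \ref{A:V}--\ref{A:learn}, at least one of the following holds.
\begin{enumerate}[(a)]
\item $V$ is $C^{1,1}$, $\nabla V(z)$ is a probability vector for every $z$, and there are $C^{1,1}$ functions $F_\kappa:\R^m\to\R$, one for each record, such that in every tree $\Omega_M=-\nabla L_M$ almost everywhere, where
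\begin{equation}\label{eq:LM}
L_M(q)=\sum_{s\in\mathcal S}w(s)\Big(\ip{\nabla F_{\kappa(s)}(q_s)}{q_s-Q^q_s}-F_{\kappa(s)}(q_s)\Big).
\end{equation}
\item There is a tree with the following property. For any step sizes and any $\eta>0$, there are three linearly independent features and a non-empty open set of initial weights from which, with probability at least $1-\eta$, the sequence $(\theta_t)$ does not converge and stays in a compact set where $\norm{\bar H}$ is bounded away from zero.
\end{enumerate}
\end{thm}

In \eqref{eq:LM}, the estimate $q_s$ is compared with the expected full return $Q^q_s$. This return does not change if a different constant is added to each block of $q$, so no estimate of the value of a later state enters it. In this sense the rules in (a) do not bootstrap. Note also that $w(s)$ contains no action probabilities.

\begin{cor}\label{cor}
Under Assumptions \ref{A:V}--\ref{A:learn}, alternative (b) holds in each of the following cases.
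\begin{enumerate}[(i)]
\item $V$ is given by \eqref{eq:greedy} or \eqref{eq:boltz}, whatever the rule.
\item The rule only updates the actions taken, that is, $\psi_u(a)=0$ for $a\neq A_u$, whatever the backup.
\end{enumerate}
\end{cor}

This does not contradict \cite{palmborg}. There the admissible Lipschitz constant depends on the MDP, whereas here the MDP is chosen after the rule. For the converse we use a slightly stronger form of the condition on $V$ in (a).

\begin{assumption}\label{A:smooth}
$V$ is three times continuously differentiable, and $\pi_z=\nabla V(z)$ is a probability vector with positive entries. The functions $R$ and $\nabla_z\log\pi_z(a)$, and the first and second derivatives of $\pi$ and $R$, are bounded.
\end{assumption}

The backup \eqref{eq:soft} is convex and real analytic, and it satisfies Assumption \ref{A:smooth} for every $\tau>0$. Indeed, if $p_a$ denotes the softmax probabilities, then $R=(1-m\varepsilon)\tau\sum_ap_a\log(mp_a)$, and all derivatives of $\log p_a$ are polynomials in these probabilities.

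\begin{thm}\label{thm:positive}
Let Assumption \ref{A:smooth} hold. Then Algorithm \ref{alg} satisfies Assumptions \ref{A:cons}--\ref{A:learn}. Consider any MDP in which all policies are proper and all states can be reached, and any $\Phi$ with linearly independent columns. Put $\xi(s,a)=\Prob(J<T,S_J=s,A_J=a)$ and, with $q=\Phi\theta$,
\begin{equation}\label{eq:L}
L(\theta)=\sum_{s,a}\xi(s,a)\big(f'(q)(q-Q^q)-f(q)\big)(s,a).
\end{equation}
Then $\bar H=-\nabla L$, and the following hold with probability one.
\begin{enumerate}[(i)]
\item $(\theta_t)$ is bounded, $L(\theta_t)$ converges, and $\nabla L(\theta_t)\to0$.
\item If $V$ is real analytic and $\alpha_t=\alpha_1t^{-\nu}$ with $3/4<\nu\leq1$, then $(\theta_t)$ converges.
\item If $V$ is convex, then $Bq=0$ has a unique solution $q^*$. If, in addition, $Q^{\Phi\theta}$ lies in the column space of $\Phi$ for every $\theta$, then $\Phi\theta_t\to q^*$.
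\end{enumerate}
\end{thm}

The last condition holds in the tabular case. By \eqref{eq:Q} it also holds in linear MDPs, where $r$ and all the functions $p(s'\mid\cdot,\cdot)$ lie in the column space of $\Phi$.

\medskip
\noindent\textbf{Proof overview:}
Assumption \ref{A:cons} forces the mean field to be a weighted sum of Bellman residuals, with weights that depend only on the past (Lemma \ref{lem:rep}). If all mean fields are gradients, this sum can be integrated, which gives (a) (Lemma \ref{lem:grad}).

Otherwise some mean field has a rotating part. We show that some mean field also has an expanding direction (Lemma \ref{lem:expand}), and that some mean field has curvature (Lemma \ref{lem:curv}). Linear features let us select and magnify these local properties, and a random initial state lets us add them. In this way we can approximate every quadratic vector field in the plane with constant curl (Lemma \ref{lem:attain}). One such field has an attracting cycle (Lemma \ref{lem:cycle}), and in Section \ref{sec:proof1} we show that the weights are trapped near it.

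Theorem \ref{thm:positive} is proved in Section \ref{sec:proof2}, by checking that Algorithm \ref{alg} is a stochastic gradient method.

\subsection{Theorems from Bertsekas \& Tsitsiklis and from \L ojasiewicz}
The next two results are used only for Theorem \ref{thm:positive}.

\begin{thm}[Special case of Proposition 3 in \cite{bt}]\label{thm:bt}
Let $L:\R^d\to\R$ be bounded below, with Lipschitz gradient. Let $\theta_{t+1}=\theta_t+\alpha_{t+1}(-\nabla L(\theta_t)+\zeta_{t+1})$, where $(\zeta_t)$ is a martingale difference sequence with uniformly bounded conditional second moments, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, almost surely, $L(\theta_t)$ converges to a finite limit and $\nabla L(\theta_t)\to0$.
\end{thm}

\begin{thm}[\cite{loj}]\label{thm:loj}
If $L$ is real analytic near $\theta^*$, there are $\gamma\in(0,1)$ and $C<\infty$ such that $|L(\theta)-L(\theta^*)|^\gamma\leq C\norm{\nabla L(\theta)}$ for all $\theta$ near $\theta^*$.
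\end{thm}

\subsection{Preliminary results}
Assumptions \ref{A:V}--\ref{A:learn} are in force in this section and the next. Derivatives of functions that are only locally bounded are taken in the sense of distributions, and $\partial_e$ is the derivative in the direction $e$. For a record $\kappa$ of length $k$ and an action $a$, define the vector field
\[
h_{\kappa,a}=\omega_{(\kappa,a,1)}-\omega_{(\kappa,a,0)}\quad\text{on }\R^{m(k+1)}.
\]

\begin{lem}\label{lem:rep}
In every tree, and for every $q$,
\begin{equation}\label{eq:rep}
\Omega_M(q)=\sum_{s,a}w(s)\,(Bq)(s,a)\,\Pi_s^\top h_{\kappa(s),a}(\Pi_sq).
\end{equation}
\end{lem}

\begin{proof}
A history is a sequence $y=(z_0,a_0,r_0,\ldots,a_{k-1},r_{k-1},z_k)$ with arbitrary entries. Let $\kappa$ be its record. A continuation of $y$ is a pair $\mathcal C=(M',q')$, where $M'$ is a tree with one initial state and $q'$ has the block $z_k$ at that state. It is exact if $Bq'=0$. For each trajectory of $M'$, evaluate $\omega$ on $y$ followed by that trajectory, and multiply by the transition probabilities along the trajectory. Let $W(y,\mathcal C)$ be the sum of these vectors. It has one block for each of $z_0,\ldots,z_{k-1}$ and one for each non-terminal state of $M'$. Shorter vectors are padded with zeros.

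We first show that $W(y,\mathcal C)$ is the same for all exact $\mathcal C$. Build a tree that starts in $s_0$, with states $s_0,\ldots,s_{k-1}$ followed by $M'$, whose initial state we call $s_k$. In $s_j$, $j<k$, each action $a\neq a_j$ terminates with reward $z_j(a)$. With probability $1/2$ the action $a_j$ leads to $s_{j+1}$ with reward $r_j$, and otherwise it terminates with reward $2z_j(a_j)-r_j-V(z_{j+1})$. The vector $q=(z_0,\ldots,z_{k-1},q')$ solves $Bq=0$, so the mean field vanishes at $q$. By \eqref{eq:Omega}, this mean field is $2^{-k}W(y,\mathcal C)$ plus the contribution of the trajectories that do not reach $s_k$. That contribution does not depend on $\mathcal C$, and it involves only the blocks $0,\ldots,k-1$. Hence $W(y,\mathcal C)=W_0(y)$ for all exact $\mathcal C$, where $W_0(y)$ involves only these blocks. In particular $W_0(y)=0$ if $k=0$.

Next, fix $y$ and an action $a$. An outcome $o$ is either a terminal reward $r$ or a pair $(r,z')$. In the two cases we put, respectively,
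\begin{align*}
\delta_a(o)&=r-z_k(a),& \Gamma_a(o)&=\omega_{(\kappa,a,r)}(z_0,\ldots,z_k),\\
\delta_a(o)&=r+V(z')-z_k(a),& \Gamma_a(o)&=W_0(y,a,r,z').
\end{align*}
Choose for each $a$ a finitely supported distribution of outcomes under which $\E[\delta_a]=0$. Attaching $M_{z'}$ to each outcome $(r,z')$ gives an exact continuation, and splitting $W$ according to the first transition gives $\sum_a\E[\Gamma_a]=W_0(y)$. The distributions can be varied one at a time. Hence $\E[\Gamma_a]$ has the same value $\bar\Gamma_a$ for all such distributions, and $\sum_a\bar\Gamma_a=W_0(y)$.

Point masses show that $\Gamma_a(o)=\bar\Gamma_a$ if $\delta_a(o)=0$. Two-point distributions show that $(\Gamma_a-\bar\Gamma_a)/\delta_a$ has the same value at $o$ and $o'$ whenever $\delta_a(o)>0>\delta_a(o')$. Both signs occur, so this ratio is constant, and the terminal rewards $0$ and $1$ identify the constant:
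\begin{equation}\label{eq:affine}
\Gamma_a(o)=\bar\Gamma_a+\delta_a(o)\,h_{\kappa,a}(z_0,\ldots,z_k).
\end{equation}

Finally, let $\mathcal C$ be any continuation, with initial state $s_k$. Splitting according to the first transition and using \eqref{eq:affine},
\begin{align*}
W(y,\mathcal C)-W_0(y)={}&\sum_a(Bq')(s_k,a)\,h_{\kappa,a}(z_0,\ldots,z_k)\\
&+\sum_a\ \sum_{s'\text{ non-terminal}}p(s'\mid s_k,a)\big(W(y_{s'},\mathcal C_{s'})-W_0(y_{s'})\big),
\end{align*}
where $y_{s'}$ is $y$ extended to $s'$, and $\mathcal C_{s'}$ is the part of $\mathcal C$ starting in $s'$. Iterating from $k=0$ and averaging over the initial state gives \eqref{eq:rep}.
\end{proof}

We note two consequences. First, $g(\beta)=(1-\beta)\sum_ax(a)\ip{x}{h_{\emptyset,a}(\beta x)}$ and $h_{\emptyset,a}$ is continuous at $x$, so
\begin{equation}\label{eq:c0}
\sum_ax(a)\ip{x}{h_{\emptyset,a}(x)}=c_0>0.
\end{equation}
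Second, for a record $\kappa$ of length $k$, let $M_\kappa$ be the tree with states $s_0,\ldots,s_k$ in which $a_j$ leads from $s_j$ to $s_{j+1}$ with reward $r_j$, and all other choices terminate with reward zero. Changing the reward of $a$ in $s_k$ to $t$ shows that
\begin{equation}\label{eq:line}
\Omega_{M_\kappa}+t\,h_{\kappa,a}\quad\text{is the mean field of a tree, for every }t\in\R.
\end{equation}

\begin{lem}\label{lem:grad}
If $\Omega_M$ has a symmetric Jacobian for every tree, then alternative (a) of Theorem \ref{thm:main} holds.
\end{lem}

\begin{proof}
By \eqref{eq:line}, each $h_{\kappa,a}$ has a symmetric Jacobian. It is locally bounded, so $h_{\kappa,a}=\nabla f_{\kappa,a}$ almost everywhere, for some locally Lipschitz $f_{\kappa,a}$. Define $\tilde f_{\emptyset,a}=f_{\emptyset,a}$ and, for $\kappa=(\kappa',a',r')$ of length $k\geq1$,
\begin{equation}\label{eq:ftilde}
\tilde f_{\kappa,a}(z_0,\ldots,z_k)=f_{\kappa,a}(z_0,\ldots,z_k)-f_{\kappa',a'}(z_0,\ldots,z_{k-1})\,\partial_aV(z_k),
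\end{equation}
where $\partial_aV$ is the $a$th partial derivative. Let $\tilde f_\kappa=(\tilde f_{\kappa,a})_{a\in\mathcal A}$. In a tree, put
\[
U(q)=\sum_{s,a}w(s)f_{\kappa(s),a}(\Pi_sq)\,(Bq)(s,a).
\]
This function is locally Lipschitz. By the product rule and \eqref{eq:rep},
\begin{equation}\label{eq:blocks}
(\Omega_M(q)-\nabla U(q))_s=w(s)\,\tilde f_{\kappa(s)}(\Pi_sq)\quad\text{for almost every }q.
\end{equation}
Apply this to $M_\kappa$. The field $\Omega_M-\nabla U$ has a symmetric Jacobian, and its blocks $j<k$ do not depend on $z_k$. Hence its block $k$ does not depend on $z_0,\ldots,z_{k-1}$, and has a symmetric Jacobian in $z_k$. Thus $\tilde f_\kappa=\nabla F_\kappa(z_k)$ almost everywhere, for some locally Lipschitz $F_\kappa$.

By \eqref{eq:c0} there are $a'$, $z_0$ and $z_0'$ with $f_{\emptyset,a'}(z_0)\neq f_{\emptyset,a'}(z_0')$. Take $\kappa=(a',0)$. For almost every $z_1$, the right-hand side of \eqref{eq:ftilde} is almost everywhere constant in its first argument. It is continuous in that argument, and therefore constant. Hence, for almost every $z_1$,
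\begin{equation}\label{eq:dV}
\partial_aV(z_1)=\frac{f_{\kappa,a}(z_0,z_1)-f_{\kappa,a}(z_0',z_1)}{f_{\emptyset,a'}(z_0)-f_{\emptyset,a'}(z_0')}.
\end{equation}
The right-hand side is locally Lipschitz in $z_1$, so $V$ is $C^{1,1}$. By \eqref{eq:ftilde}, every $F_\kappa$ is then $C^{1,1}$.

Now let $\kappa$ have actions $a_0,\ldots,a_{k-1}$ and zero rewards. Differentiating \eqref{eq:ftilde} in $z_0$ and iterating, block $0$ of $h_{\kappa,a_k}$ equals $h_{\emptyset,a_0}(z_0)\prod_{j=1}^k\partial_{a_j}V(z_j)$ almost everywhere. Therefore
\[
\sum_{a_0,\ldots,a_k}\norm{h_{\kappa,a_k}(z_0,\ldots,z_k)}\geq\sum_a\norm{h_{\emptyset,a}(z_0)}\prod_{j=1}^k\norm{\nabla V(z_j)}_1
\]
almost everywhere. The entries of $\nabla V$ sum to one, by Assumption \ref{A:V}. If $\nabla V(z)$ had a negative entry, then $\norm{\nabla V(z)}_1>1$. Taking $z_0$ near $x$ and the other $z_j$ near $z$ would contradict Assumption \ref{A:growth}. So $\nabla V(z)$ is a probability vector, and $Q^q$ is defined.

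Inserting \eqref{eq:newton} into $U$ and collecting the terms in $Q^q_s-q_s$ gives
\[
U(q)=\sum_sw(s)\ip{\nabla F_{\kappa(s)}(q_s)}{Q^q_s-q_s}.
\]
By \eqref{eq:blocks}, $\Omega_M$ is almost everywhere the gradient of $U(q)+\sum_sw(s)F_{\kappa(s)}(q_s)=-L_M(q)$.
\end{proof}

The next lemma shows that the argument of Remark \ref{rem:growth} is not available for any rule that satisfies Assumption \ref{A:growth}. A monotone rule has weights that can hardly depend on the policy, and such weights cannot cover the paths of exponentially many policies at once.

\begin{lem}\label{lem:expand}
There are a tree $M$ and a vector $e$ for which $\partial_e\ip{e}{\Omega_M}\leq0$ fails.
\end{lem}

\begin{proof}
Suppose that the inequality always holds. By \eqref{eq:line}, $\partial_e\ip{e}{h}=0$ for every $h=h_{\kappa,a}$ and every $e$. In coordinates, $\partial_ih_j=-\partial_jh_i$. Then $\partial_l\partial_ih_j$ is symmetric in $l,i$ and antisymmetric in $i,j$, and so it vanishes. Thus $h$ agrees almost everywhere with an affine map whose linear part is skew-symmetric.

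Replace each $h$ by this map. The field \eqref{eq:rep} changes only on a null set, and becomes continuous. So $t\mapsto\ip{e}{\Omega_M(q+te)}$ is non-increasing for all $q$ and $e$. By continuity, \eqref{eq:c0} and the bounds on $h$ from Assumption \ref{A:growth} remain valid. Wherever $B$ is differentiable, skew-symmetry gives
\begin{equation}\label{eq:form}
\partial_e\ip{e}{\Omega_M}(q)=\sum_{s,a}w(s)\,\ip{\Pi_se}{h_{\kappa(s),a}(\Pi_sq)}\,\partial_e(Bq)(s,a)\leq0.
\end{equation}

Since $V$ is Lipschitz and not affine, it is differentiable at two points $z^+$ and $z^-$ with different gradients. Write these as $\bar\pi\pm\Delta$, where $\Delta\neq0$, $\ip{\one}{\bar\pi}=1$ and $\ip{\one}{\Delta}=0$. Put $y=\Delta-\ip{\bar\pi}{\Delta}\one$ and $\chi^\pm=(1-t\norm\Delta^2)\one\pm ty$. Then
\begin{equation}\label{eq:chi}
\ip{\nabla V(z^\pm)}{\chi^\pm}=1,\qquad \tfrac12\big(\chi^+(a)^2+\chi^-(a)^2\big)=(1-t\norm\Delta^2)^2+t^2y(a)^2.
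\end{equation}
Fix $t>0$ so small that the last expression is at most $\gamma^2$ for all $a$, for some $\gamma\in(0,1)$.

Let $M$ be the deterministic tree whose states are the action sequences of length at most $k$. It starts in the empty sequence, has zero rewards, and terminates after $k+1$ actions. For signs $\sigma=(\sigma_1,\ldots,\sigma_k)$, let $q$ have the block $x$ at the initial state, and $z^{\sigma_j}$ at every state of length $j\geq1$. Let $e$ have the block $x/2$ at the initial state, and put
\[
e\big((a_0,\ldots,a_{j-1}),a_j\big)=x(a_0)\prod_{i=1}^j\chi^{\sigma_i}(a_i),\qquad 1\leq j\leq k.
\]
By \eqref{eq:chi}, $\partial_e(Bq)(s,a)$ equals $x(a)/2$ at the initial state, zero at the states of length $1,\ldots,k-1$, and $-e(s,a)$ at the states of length $k$. Hence \eqref{eq:form} and \eqref{eq:c0} give, for every $\sigma$,
\begin{equation}\label{eq:Z}
\frac{c_0}4\leq\sum_{a_0,\ldots,a_k}x(a_0)\Big(\prod_{i=1}^k\chi^{\sigma_i}(a_i)\Big)\ip{\Pi_se}{h_{\kappa(s),a_k}(\Pi_sq)},\qquad s=(a_0,\ldots,a_{k-1}).
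\end{equation}

We average \eqref{eq:Z} over independent uniform signs. Put $\sigma_0=1$. Since $h$ is affine, $h_{\kappa(s),a_k}(\Pi_sq)=\sum_{l=0}^k\sigma_lh^l$, where $h^l=\E[\sigma_lh_{\kappa(s),a_k}(\Pi_sq)]$ depends on the actions only. By Assumption \ref{A:growth}, $\sum_{a_0,\ldots,a_k}\norm{h^l}\leq2K_{k+1}(c)$ for some $c$ that does not depend on $k$.

Fix the actions, an index $l$, and one coordinate of $\Pi_se$, say in block $j$. The expectation of this coordinate times $\sigma_l\prod_i\chi^{\sigma_i}(a_i)$ factorises over $i=1,\ldots,k$. For $i\notin\{j,l\}$ the factor is $\E[\chi^{\sigma_i}(a_i)^2]$ or $\E[\chi^{\sigma_i}(a_i)]$, and both are at most $\gamma$ in absolute value. The remaining factors are bounded independently of $k$. There are $k+1$ indices $l$ and $m(k+1)$ coordinates, so
\[
c_0/4\leq C(k+1)^2K_{k+1}(c)\gamma^k
\]
with $C$ independent of $k$. The right-hand side tends to zero, which is a contradiction.
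\end{proof}

\begin{lem}\label{lem:curv}
There are a tree $M$ and a vector $e$ with $\partial_e^2\ip{e}{\Omega_M}\neq0$.
\end{lem}

\begin{proof}
Suppose not. By \eqref{eq:line}, $\partial_e^2\ip{e}{h_{\kappa,a}}=0$ for all $\kappa$, $a$ and $e$. By \eqref{eq:c0} we can choose $a$ so that $n(z)=\ip{x}{h_{\emptyset,a}(z)}$ is non-zero at $x$. Consider the tree $M_{(a,0)}$ and $e=(x,e_1)$, with $e_1\in\R^m$ arbitrary. By \eqref{eq:rep}, $\ip{e}{\Omega_M(z_0,z_1)}$ is the sum of $n(z_0)V(z_1)$ and of terms of the form $\ip{\Pi_se}{h}$ times an affine function. The operator $\partial_e^3$ annihilates the latter terms, so $\partial_e^3\big(n(z_0)V(z_1)\big)=0$.

Let $\tilde n$ and $\tilde V$ be mollifications of $n$ and $V$, with a kernel so narrow that $\tilde n(x)\neq0$. For every $z$, the function $t\mapsto\tilde n(x+tx)\tilde V(z+te_1)$ is a polynomial. Its first factor is affine and not identically zero, and its second factor is continuous. So the second factor is a polynomial too, and being Lipschitz it is affine. Thus $\tilde V$ is affine on every line, and hence affine. Letting the kernel shrink shows that $V$ is affine, contrary to Assumption \ref{A:V}.
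\end{proof}

We now combine trees. Write $\theta=(\beta,\vartheta)\in\R\times\R^2$. The weight $\beta$ will be held close to one, so that its feature acts as an offset. A \emph{design} is a finite list of trees $M_i$, numbers $c_i>0$, vectors $q_i$, and matrices $\Phi_i$ with two columns. Its field is
\[
\widehat Y(\beta,\vartheta)=\sum_ic_i\Phi_i^\top\Omega_{M_i}(\beta q_i+\Phi_i\vartheta).
\]
A continuous $Y:\R^2\to\R^2$ is \emph{attainable} if, for every compact set $\mathcal K$ and every $\eta>0$, there are a design and $\delta>0$ with $\norm{\widehat Y(\beta,\vartheta)-Y(\vartheta)}\leq\eta$ for all $\vartheta\in\mathcal K$ and $|\beta-1|\leq\delta$. Sums, positive multiples and locally uniform limits of attainable fields are attainable.

\begin{lem}\label{lem:attain}
Suppose that the Jacobian of some $\Omega_M$ is not symmetric. Then every polynomial field on $\R^2$ of degree at most two with constant curl is attainable.
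\end{lem}

\begin{proof}
For a tree $M$ and a smooth compactly supported $\rho\geq0$, put $\Omega^\rho(q)=\int\Omega_M(q+y)\rho(y)\,dy$. This field is smooth. We first show that
\begin{equation}\label{eq:smoothed}
\vartheta\mapsto\Psi^\top\Omega^\rho(\Psi\vartheta)\quad\text{is attainable for every matrix $\Psi$ with two columns.}
\end{equation}
Divide the space into cubes of diameter $\iota$. For each cube on which $\rho$ has positive integral, let $c_i$ be this integral and $q_i$ the centre, and let $M_i=M$ and $\Phi_i=\Psi$. Choose $\delta$ with $\delta\norm{q_i}\leq\iota$ for all $i$. Let $\operatorname{osc}(y)$ be the oscillation of $\Omega_M$ on the open ball of radius $2\iota$ around $y$. The approximation error is at most
\[
\norm\Psi\int\operatorname{osc}(y+\Psi\vartheta)\rho(y)\,dy\leq\norm\Psi\max\rho\int_{\operatorname{supp}\rho+\Psi\mathcal K}\operatorname{osc}(y)\,dy.
\]
The states on a path of a tree are distinct, so $\Omega_M$ is locally bounded and almost everywhere continuous by \eqref{eq:Omega}. By dominated convergence the bound tends to zero with $\iota$, which proves \eqref{eq:smoothed}.

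\emph{Constant fields.} Let $v\in\R^2$ and $c\in\R$. The design with the single tree $M_x$, $c_1=t^{-2}$, $q_1=(1+tc)x$ and $\Phi_1=txv^\top$ has the field $t^{-1}g\big(\beta(1+tc)+t\ip v\vartheta\big)v$. As $t\downarrow0$ with $|\beta-1|\leq t^2$, this tends locally uniformly to $-c_0(c+\ip v\vartheta)v$. In particular $-\ip v\vartheta v$ is attainable. Replacing $(v,c)$ by $(tv,-1/t)$ and letting $t\downarrow0$ gives all constant fields.

\emph{Linear fields.} By \eqref{eq:smoothed} and the previous step, $t^{-1}\Psi^\top(\Omega^\rho(t\Psi\vartheta)-\Omega^\rho(0))$ is attainable. So is its limit $\Psi^\top D\Omega^\rho(0)\Psi\vartheta$, where $D\Omega^\rho(0)$ is the Jacobian of $\Omega_M$ tested against $\rho$. By Lemma \ref{lem:expand} we can arrange that $e^\top D\Omega^\rho(0)e>0$. Then $\Psi=ev^\top$ shows that $+\ip v\vartheta v$ is attainable. Hence all symmetric linear fields are attainable.

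Every test function is a difference of two non-negative ones. By hypothesis we can therefore also arrange that $D\Omega^\rho(0)$ is not symmetric. Let $\Psi$ consist of two suitable coordinate vectors, and subtract the symmetric part of the resulting field. This leaves a non-zero skew-symmetric field, whose sign changes if the columns of $\Psi$ are exchanged. Hence all affine fields are attainable.

\emph{Quadratic fields.} By Lemma \ref{lem:curv} we can arrange that $n(t)=\ip{e}{\Omega^\rho(te)}$ has $n''(0)\neq0$. By \eqref{eq:smoothed}, $t^{-2}n(t\ip v\vartheta)v$ is attainable. Subtracting its affine part and letting $t\downarrow0$ gives $\frac12n''(0)\ip v\vartheta^2v$, and replacing $v$ by $-v$ changes the sign. So the gradients of $\pm\ip v\vartheta^3$ are attainable, and these functions span the cubic forms. Finally, a field of degree at most two with constant curl is an affine field plus the gradient of a cubic form.
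\end{proof}

\begin{lem}\label{lem:cycle}
There are a polynomial field $Y$ on $\R^2$ of degree two with constant curl, a smooth function $N$, and $\delta_1,\gamma>0$, such that $\mathcal N=\{|N|\leq2\delta_1\}$ is compact, $Y$ takes every direction on $\{N=0\}$, and
\[
Y\neq0\quad\text{and}\quad N\ip{\nabla N}{Y}\leq-\gamma N^2\quad\text{on }\mathcal N.
\]
\end{lem}

The proof is a direct computation, given in Appendix \ref{app:cycle}.

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{sec:proof1}
If all mean fields have symmetric Jacobians, then (a) holds by Lemma \ref{lem:grad}. We assume the contrary and prove (b).

\subsubsection{Construction of the MDP}
Let $Y$ and $N$ be as in Lemma \ref{lem:cycle}. By Lemma \ref{lem:attain} there are a design and $\delta_0>0$ such that, on $\mathcal D=\{|\beta-1|\leq2\delta_0\}\times\mathcal N$,
\begin{equation}\label{eq:close}
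\norm{\widehat Y-Y}\leq\tfrac12\min_{\mathcal N}\norm Y,\qquad N\ip{\nabla N}{\widehat Y}\leq0\ \text{ whenever }|N|\geq\delta_1.
\end{equation}
Decreasing $\delta_0$, we may assume that $(\beta-1)g(\beta)\leq-c_0(\beta-1)^2/2$ for $|\beta-1|\leq2\delta_0$.

Let $M$ be the disjoint union of the trees $M_i$, with feature matrices $(q_i,\Phi_i)$, and one copy of $M_x$, with feature matrix $(x,0,0)$. A trajectory starts in these parts with probabilities proportional to $c_i$ and to a further number $c_*$. Then $\bar H$ is a positive constant times
\[
\Big(c_*g(\beta)+\sum_ic_i\ip{q_i}{\Omega_{M_i}(\beta q_i+\Phi_i\vartheta)},\ \widehat Y(\beta,\vartheta)\Big).
\]
The sum over $i$ is bounded on $\mathcal D$. We choose $c_*$ so large that the first coordinate has the sign of $1-\beta$ at all points of $\mathcal D$ with $|\beta-1|\geq\delta_0$. By \eqref{eq:close}, $\norm{\bar H}$ is bounded away from zero on $\mathcal D$.

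The three features are linearly independent. Indeed, suppose that the feature matrix annihilates $(v_0,v)$. The copy of $M_x$ gives $v_0=0$. Then $\Phi_iv=0$ for all $i$, so $\ip v{\widehat Y}=0$ identically. Since $Y$ takes every direction on $\mathcal N$, \eqref{eq:close} gives $v=0$.

\subsubsection{The weights stay in $\mathcal D$}
The function
\[
\Lambda(\theta)=\big(|\beta-1|/\delta_0-1\big)_+^3+\big(|N(\vartheta)|/\delta_1-1\big)_+^3
\]
is twice continuously differentiable. It vanishes on a non-empty open subset of $\mathcal D$, it is at least one outside $\mathcal D$, and $\ip{\nabla\Lambda}{\bar H}\leq0$ on $\mathcal D$. There are finitely many trajectories, so $H$ is bounded on $\mathcal D$. By Taylor's formula there is a constant $K$ such that, if all step sizes are at most one,
\[
\E[\Lambda(\theta_{t+1})\mid\theta_0,\ldots,\theta_t]\leq\Lambda(\theta_t)+K\alpha_{t+1}^2\quad\text{when }\theta_t\in\mathcal D.
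\]
Let $\Lambda(\theta_0)=0$. Stopping the process when it leaves $\mathcal D$ shows that it ever does so with probability at most $K\sum_t\alpha_t^2$.

If all features are multiplied by $c>0$, then $c\theta_t$ follows the original recursion with step sizes $c^2\alpha_t$. For any given step sizes we can therefore choose $c$ so that this rescaled sequence, which we again call $\theta_t$, stays in $\mathcal D$ with probability at least $1-\eta$.

\subsubsection{The weights do not converge}
The series $\sum_t\alpha_{t+1}(H(\theta_t,X_{t+1})-\bar H(\theta_t))$, stopped when $\theta_t$ leaves $\mathcal D$, is a martingale bounded in $L^2$. It converges almost surely. Suppose that it converges, that $\theta_t$ stays in $\mathcal D$, and that $\theta_t\to(\beta,\vartheta)$. Then $\sum_t\alpha_{t+1}\widehat Y(\theta_t)$ converges. But \eqref{eq:close} gives $\ip{Y(\vartheta)}{\widehat Y(\theta_t)}\geq\norm{Y(\vartheta)}^2/4>0$ for large $t$, and $\sum_t\alpha_t=\infty$. This contradiction proves (b), and Theorem \ref{thm:main}. \qed

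\subsubsection{Proof of Corollary \ref{cor}}
The backup \eqref{eq:greedy} is not differentiable. For \eqref{eq:boltz}, $\partial_aV(z)$ is a positive multiple of $\tau+z(a)-V(z)$, which can be negative. So (a) fails in case (i).

In case (ii), suppose that all mean fields have symmetric Jacobians. The function $f_{\kappa,a}$ in \eqref{eq:dV} depends on $z_1$ only through $z_1(a)$, and so does $\partial_aV(z_1)$. Since $\nabla V(z+c\one)=\nabla V(z)$, the gradient is constant, contrary to Assumption \ref{A:V}. Hence some Jacobian is not symmetric, and (b) follows as above. \qed

\begin{rem}
For policy evaluation, where $V(z)=\ip\pi z$ with $\pi$ fixed, TD learning does converge with linear features \cite{tvr}. However, the proof of Theorem \ref{thm:main} used that $V$ is not affine only in Lemmas \ref{lem:expand} and \ref{lem:curv}. These are not needed if the approximation may be a cubic polynomial in $\theta$, with $\phi$ in \eqref{eq:update} replaced by its gradient. Indeed, for any cubic polynomial $U$, the tree $M_x$ with weight $t^{-3}$ and approximation $(\beta(1+t)+t^2U(\vartheta))x$ produces the field $-c_0\nabla U$ as $t\downarrow0$. Here $Q^q$ does not depend on $q$, and \eqref{eq:LM} is a Monte Carlo regression loss. So every other rule for policy evaluation that satisfies Assumptions \ref{A:cons}--\ref{A:learn} fails to converge for some cubic approximator. This extends the nonlinear counterexample of \cite{tvr} from TD learning to all such rules.
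\end{rem}

\subsection{Proof of Theorem \ref{thm:positive}}\label{sec:proof2}

\subsubsection{The mean update}
The actions up to time $J$ are uniform, so $\xi$ is strictly positive and does not depend on $\theta$. All policies are proper and they form a compact set, so $(I-P_\pi)^{-1}$ is bounded uniformly in $\pi$. The expected remaining time is therefore at most some $\bar T$, for all states, actions and policies. By Markov's inequality and the Markov property, the remaining time has a uniform geometric tail. By Assumption \ref{A:smooth}, and since $f'(y)$, $f''(y)$ and $yf''(y)$ are bounded, $\norm H\leq K(T-J)_+^2$ for a constant $K$. Hence $\E_\theta\norm H^2$ is bounded in $\theta$.

Since $\nabla R(z)=\nabla^2V(z)z$, differentiating \eqref{eq:Q} in a direction $e$ and solving the resulting linear equation gives
\[
\partial_eQ^q(s,a)=\E_{\pi_q}\Big[\sum_{u=1}^{T-1}\ip{e_{S_u}}{\nabla^2V(q_{S_u})(Q^q_{S_u}-q_{S_u})}\Bigm|S_0=s,A_0=a\Big].
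\]
Differentiating \eqref{eq:L}, we obtain
\begin{equation}\label{eq:gradL}
-\nabla L(\theta)=\Phi^\top D_\theta(Q^q-q),\qquad q=\Phi\theta,
\end{equation}
where $D_\theta$ is block diagonal. Its block at $s$ is
\[
\operatorname{diag}\big(\xi(s,a)f''(q(s,a))\big)_{a\in\mathcal A}+\E_\theta\Big[\sum_{J<u<T}f'(z_J(A_J))1_{\{S_u=s\}}\Big]\nabla^2V(q_s).
\]

In Algorithm \ref{alg}, for $u\geq J$, the expectation of $G_u$ given $J$ and the trajectory up to $(S_u,A_u)$ is $Q^q(S_u,A_u)$. Hence the signal $\psi_J$ contributes the first term of $D_\theta$ to $\bar H$. Moreover, for $Q\in\R^m$,
\[
\sum_a\pi_z(a)Q(a)\nabla_z\log\pi_z(a)-\nabla R(z)=\nabla^2V(z)(Q-z),
\]
so the later signals contribute the second term. Thus $\bar H=-\nabla L$.

Assumption \ref{A:cons} follows from \eqref{eq:newton} and \eqref{eq:gradL} with $\Phi=I$. The behaviour and the signals are continuous, and the signals grow polynomially in $T$, which gives Assumptions \ref{A:reg} and \ref{A:growth}. Assumption \ref{A:learn} holds for any $x\neq0$, because $g(\beta)=(1-\beta)\Prob(J=0)m^{-1}\sum_af''(\beta x(a))x(a)^2$.

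\subsubsection{Convergence}
With our choice of $f$,
\[
L(\theta)=\sum_{s,a}\xi(s,a)\Big(\tfrac12\log(1+q^2)-(2+\arctan q)\,Q^q\Big)(s,a).
\]
By \eqref{eq:Q}, Assumption \ref{A:smooth} and the bound on $(I-P_\pi)^{-1}$, the function $Q^q$ and its first and second derivatives in $q$ are bounded. Hence $L$ is bounded below and has a bounded Hessian. Since $\xi>0$ and $\Phi$ has full column rank, $L(\theta)\to\infty$ as $\norm\theta\to\infty$. Part (i) now follows from Theorem \ref{thm:bt}. If $V$ is real analytic, so is $L$. Part (ii) then follows from Theorem \ref{thm:loj} by an argument of the kind used by Tadi\'c \cite{tadic}, which we give in Appendix \ref{app:point}.

\subsubsection{Convex backups}
If $V$ is convex, then $D_\theta$ is positive definite, because $f'>0$ and $f''>0$. Suppose that $\nabla L(\theta)=0$ and $Q^{\Phi\theta}=\Phi\theta'$. Then \eqref{eq:gradL} gives $\Phi^\top D_\theta\Phi(\theta'-\theta)=0$. So $\theta'=\theta$, and $B\Phi\theta=0$ by \eqref{eq:newton}. Applying this to a minimiser of $L$ for $\Phi=I$ shows that $Bq=0$ has a solution $q^*$.

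By convexity, $V(q^*_s)\geq\ip{\pi_{q_s}}{q^*_s}-R(q_s)$ for every $q$. Hence $q^*-Q^q\geq P_{\pi_q}(q^*-Q^q)$, and iterating gives
\begin{equation}\label{eq:below}
Q^q\leq q^*.
\end{equation}
Any other solution $q'$ satisfies $q'=Q^{q'}\leq q^*$, and by symmetry $q'=q^*$. Under the additional condition in (iii), every stationary point of $L$ therefore has $\Phi\theta=q^*$. By (i), the sequence $(\theta_t)$ is bounded and its limit points are stationary, so $\Phi\theta_t\to q^*$. \qed

\begin{rem}
For convex $V$, the objective has a simple meaning for any features. Up to an additive constant,
\[
L(\theta)=\sum_{s,a}\xi(s,a)\Big(\big[f(q^*)-f(q)-f'(q)(q^*-q)\big]+f'(q)\big[q^*-Q^q\big]\Big)(s,a).
\]
The first bracket is a Bregman distance between $q$ and $q^*$. The second is the regularised loss of the policy $\pi_q$, and it is non-negative by \eqref{eq:below}. So Algorithm \ref{alg} descends on the sum of a value error and a policy loss, both measured against the unknown $q^*$. For \eqref{eq:soft} with $\varepsilon=0$ we have $R\geq0$ and $V(z)\geq\max_az(a)-\tau\log m$. Hence the unregularised action-values of $\pi_{q^*}$ are within $\bar T\tau\log m$ of the optimal ones, and $\tau$ may be as small as we like.
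\end{rem}

\section{Discussion}\label{sec:disc}
The small Lipschitz constant in \cite{palmborg} cannot be traded for a better TD error, trace or exploration scheme. Within the class \eqref{eq:update}, a rule that has the correct tabular fixed point and converges for all linear features must follow the gradient of an objective of the form \eqref{eq:LM}. This requires a smooth and monotone backup, which excludes the optimal action-value function itself. After an arbitrarily small regularisation, Algorithm \ref{alg} converges with no condition on the Lipschitz constant.

Theorem \ref{thm:main} also shows what a convergent bootstrapping method for control has to give up. It can keep additional weights or stored data, or use the features other than through \eqref{eq:update}, as gradient TD and least-squares methods do. It can accept a bias in the tabular case, as single-sample residual gradients do. It can also assume a bounded horizon and use exponentially large weights, as in Remark \ref{rem:growth}. Rules that change with $t$, for instance through a decaying exploration rate, and rules that update within a trajectory, are not covered by our results.

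Both theorems have further limitations. The MDP in alternative (b) is tailored to the rule, and we give no bound on its size or its rewards. The theorem therefore says nothing about how often such failures occur in applications. Alternative (a) is a necessary condition, and we have proved convergence for only one choice of the functions $F_\kappa$. For general features the limit of Algorithm \ref{alg} is a stationary point of $L$, which need not be a global minimum. Finally, the algorithm uses full returns, so its variance grows with the length of the trajectories. Theorem \ref{thm:main} constrains only the mean update, which leaves room for baselines and other control variates.

\appendix

\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}
We use the classical form, due to Qin Yuan-Xun, of a quadratic system with an invariant ellipse, and choose the coefficients so that the curl is constant. Let
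\[
N_0=\vartheta_1^2+2\vartheta_2^2-1,\qquad \ell=4+\vartheta_1-4\vartheta_2,\qquad Y=(-2\vartheta_2\ell-5N_0,\ \vartheta_1\ell-2N_0).
\]
Then
\[
\partial_1Y_2-\partial_2Y_1=(\ell-3\vartheta_1)+(2\ell+12\vartheta_2)=12,\qquad \ip{\nabla N_0}{Y}=-(10\vartheta_1+8\vartheta_2)N_0.
\]
On the ellipse $\{N_0=0\}$ we have $1\leq\ell\leq7$ and $Y=\ell\,(-2\vartheta_2,\vartheta_1)$. So the ellipse is a periodic orbit of $Y$, on which $Y$ takes every direction. Writing $\vartheta=(\cos\varphi,\sin\varphi/\sqrt2)$, the motion along it is $d\varphi/dt=\sqrt2\,\ell$, and $d(\log\ell)/dt=-(4\vartheta_1+2\vartheta_2)$. Hence
\[
10\vartheta_1+8\vartheta_2=-\frac83\,\frac{d\log\ell}{dt}+\frac23(4-\ell).
\]
The time average of $\ell$ over a period is its harmonic mean with respect to $\varphi$, which is strictly less than its arithmetic mean $4$. So the time average of $10\vartheta_1+8\vartheta_2$ is positive. Call it $2\gamma$.

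Integrating along the orbit gives a smooth function $U$ on the ellipse with $dU/dt=10\vartheta_1+8\vartheta_2-2\gamma$. Extend $U$ to a smooth function on $\R^2$ with compact support, and put $N=N_0\exp U$. Then
\[
\ip{\nabla N}{Y}=\big(\ip{\nabla U}{Y}-10\vartheta_1-8\vartheta_2\big)N,
\]
and the factor in brackets equals $-2\gamma$ on the ellipse. The sets $\{|N|\leq2\delta_1\}$ are compact and shrink to the ellipse as $\delta_1\downarrow0$. The lemma therefore holds for all small $\delta_1$. \qed

\section{Proof of Theorem \ref{thm:positive}(ii)}\label{app:point}
Choose $\nu'$ with $1-\nu<\nu'<\nu-1/2$, and put $\zeta_{t+1}=H(\theta_t,X_{t+1})+\nabla L(\theta_t)$. The martingale $\sum_tt^{\nu'}\alpha_t\zeta_t$ is bounded in $L^2$, so it converges almost surely. Summation by parts then gives $\sum_{k>t}\alpha_k\zeta_k=O(t^{-\nu'})$. Fix a realisation for which this and part (i) hold. The constants below may depend on it.

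Let $y_t=\theta_t+\sum_{k>t}\alpha_k\zeta_k$, so that $y_{t+1}=y_t-\alpha_{t+1}\nabla L(\theta_t)$. Since $\nabla L$ is Lipschitz, $\nabla L(\theta_t)-\nabla L(y_t)=O(t^{-\nu'})$. Hence, for some $K$ and all large $t$,
\[
L(y_{t+1})\leq L(y_t)-\tfrac12\alpha_{t+1}\norm{\nabla L(y_t)}^2+K\alpha_{t+1}t^{-2\nu'}.
\]
Let $L_\infty=\lim_tL(y_t)$, $n_t=\norm{\nabla L(y_t)}+t^{-\nu'}$, and
\[
Z_t=L(y_t)-L_\infty+(K+\tfrac12)\sum_{k\geq t}\alpha_{k+1}k^{-2\nu'}.
\]
Then $Z_t-Z_{t+1}\geq\alpha_{t+1}n_t^2/4$ for large $t$, and $Z_t\to0$, so $Z_t>0$.

The limit points of $(y_t)$ form a compact set on which $L=L_\infty$. By Theorem \ref{thm:loj} and a finite cover of this set, $|L(y_t)-L_\infty|^\gamma=O(n_t)$ for every $\gamma<1$ close enough to one. The sum in $Z_t$ is $O(t^{1-\nu-2\nu'})$, and $\nu+2\nu'-1>\nu'$. So we can choose $\gamma<1$ with $Z_t^\gamma=O(n_t)$. By concavity, for some $c>0$ and all large $t$,
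\[
Z_t^{1-\gamma}-Z_{t+1}^{1-\gamma}\geq(1-\gamma)Z_t^{-\gamma}(Z_t-Z_{t+1})\geq c\,\alpha_{t+1}n_t.
\]
Thus $\sum_t\alpha_{t+1}n_t<\infty$. Since $\norm{y_{t+1}-y_t}=O(\alpha_{t+1}n_t)$, the sequence $(y_t)$ converges, and so does $(\theta_t)$. \qed

\end{document}
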